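\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\FWER}{\mathrm{FWER}}

\title{The Cluster Depth Tests: A Counterexample to Strong Control and a Short Proof for a Calibrated Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster depth tests of Frossard and Renaud are designed to time effects in M/EEG signals. Their main theorem asserts asymptotic strong control of the family-wise error rate (FWER) over the clusters that contain at most one block of true effects. We show that this theorem is false as stated. With stationary Gaussian errors, nine time points, one block and the usual 5\% settings, the FWER tends to 5.2\%. With more blocks it can be arbitrarily close to one. We then give a short proof of a corrected theorem, which keeps the original $p$-values and the original class of clusters, needs no stationarity, and changes only the final cutoff. The proof rests on one deterministic inequality, and this inequality is attained. We also show that the original cutoff is valid in the limit of long signals when correlations decay and the number of blocks is bounded.
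\end{abstract}

\section{Introduction}

Permutation tests based on clusters go back to \citet{bullmore} in brain imaging and to \citet{maris} in M/EEG. They detect that two conditions differ, but do not establish when the difference begins or ends \citep{sassenhagen}. One response is to embed them in a closed testing procedure \citep{goeman23}. Another is due to \citet{fr}, whose cluster depth tests judge each time point by its position in its cluster. The position is counted once from the head and once from the tail, and in each direction the step-down method of \citet{troendle} corrects for multiplicity.

\subsection{The Error Rate and the Claim under Study}

A \emph{block} is a maximal interval of time points whose null hypotheses are false. We call a time point \emph{covered} if its null hypothesis is true and it lies in an observed cluster that meets at most one block. Theorem~1 of \citet{fr} concerns stationary errors, a $t$ or $F$ statistic, and permutation of residuals. It claims that the probability of rejecting some covered point is asymptotically at most the nominal level $\alpha$. We refer throughout to the arXiv version. We know of no proof other than the one given there, and of no earlier counterexample.

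This article does not prove that statement, because it is false (Proposition~\ref{prop:nine}). It stays false if $\alpha$ is replaced by any bound below one (Proposition~\ref{prop:sharp}). We prove two replacements. Theorem~\ref{thm:main} gives the full conclusion once the final cutoff is calibrated on the permutations already computed. Theorem~\ref{thm:original} gives guarantees for the unmodified procedure.

Several ingredients are borrowed. Treating the null points before a block from the head, and those after it from the tail, is the idea of \citet{fr}. Reducing all errors of a step-down method to one event is standard \citep{romano,goeman10}. The calibration applies the min-$p$ principle of \citet{westfall} a second time, in the spirit of prepivoting \citep{beran}. The limit of the permutation distribution comes from the two-permutation device of \citet{hoeffding}; see \citet{chung} and \citet{bertanha} for similar uses.

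Section~\ref{sec:model} fixes the model. Section~\ref{sec:false} describes the tests and how they fail, and Section~\ref{sec:cal} states the corrected results. All proofs are in the appendix.

\section{The Linear Model and the Asymptotic Regime}\label{sec:model}

For $n$ observations and time points $s=1,\dots,m$, the model and the hypotheses are
\[
Y_s=X\beta_s+\epsilon_s,\qquad H_{0:s}:\ G\beta_s=0,
\]
where $X$ is $n\times q$ of rank $q$ and $G$ is $r\times q$ of rank $r$. Let $H$ be the orthogonal projection onto the columns of $X$. \citet{fr} leave the asymptotic regime implicit. We let $n\to\infty$ under the usual conditions:
\begin{itemize}
\item $m$, $G$, the $\beta_s$, the cluster threshold $\tau>0$ and the level $\alpha\in(0,1)$ are fixed;
\item the rows of $\epsilon=[\epsilon_1\cdots\epsilon_m]$ are independent draws from one centered law, whose covariance matrix $\Sigma$ is finite with positive diagonal;
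\item $\max_iH_{ii}\to0$ and $(X^\top X)^{-1}\to0$;
\item there is an untested intercept, that is, $\mathbf 1=X\gamma$ for some $\gamma$ with $G\gamma=0$.
\end{itemize}
For a comparison of groups, the last two conditions hold as soon as all group sizes tend to infinity.

Let the columns of $A$ be an orthonormal basis of the range of $X(X^\top X)^{-1}G^\top$. The $F$ statistic is $F_s=f(Y_s)$, where
\[
f(y)=\frac{\|A^\top y\|^2/r}{\|(I-H)y\|^2/(n-q)}.
\]
The two-sided $t$ test is the case $r=1$. We also use the unobserved \emph{noise signal} $F^0_s=f(\epsilon_s)$. It equals $F_s$ at every null point.

For a permutation matrix $\Pi$, the scheme of \citet{terbraak} produces the signal
\[
F^\Pi_s=f\bigl(\Pi(I-H)Y_s\bigr)=f\bigl(\Pi(I-H)\epsilon_s\bigr).
\]
Let $\hat\mu$ be the empirical law of $F^\Pi$ over all permutations, or over $n_P\to\infty$ independent uniform ones. Let $\mu$ be the law of the signal $Z$ defined by $Z_s=r^{-1}\sum_{k=1}^r\xi_{ks}^2/\Sigma_{ss}$, where $\xi_1,\dots,\xi_r$ are independent $N(0,\Sigma)$ vectors.

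\section{False Discoveries in the Cluster Depth Tests}\label{sec:false}

We first write Algorithms~2 and~3 of \citet{fr} as a formula. The clusters of a signal $z\in[0,\infty]^m$ are the maximal intervals on which $z>\tau$. For $1\le j<m$, let $D_j(z)$ be the largest value in position $j$ of a cluster that avoids time $1$, with $D_j(z)=0$ if there is no such value. Given a reference law $\nu$ on signals and a nonempty set $S$ of depths, put
\[
P_j(x)=\nu\{D_j\ge x\},\qquad M_S(z)=\min_{j\in S}P_j(D_j(z)),\qquad Q_S(u)=\nu\{M_S\le u\}.
\]
The function $P_j$ is nonincreasing, and $Q_S(u)$ is nondecreasing in both $S$ and $u$.

Take a cluster that avoids time $1$, and pad its values $x_1,x_2,\dots$ with zeros. The point $s$ at depth $j$ receives the step-down min-$p$ value
\begin{equation}\label{eq:p}
p_{sH}(z)=\max_{S\ni j}\,Q_S\Bigl(\min_{i\in S}P_i(x_i)\Bigr).
\end{equation}
This is the closed testing form \citep{marcus} of the step-down algorithm. The algorithm visits only sets of the form $\{i:P_i(x_i)\ge u\}$, but any $S$ can be enlarged to such a set without changing the minimum, so the two maxima agree. All other time points receive $p_{sH}=1$. Reversing time defines $p_{sT}$, and $p_{sB}=\max(p_{sH},p_{sT})$.

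From now on a hat means $\nu=\hat\mu$, and no hat means $\nu=\mu$ unless stated otherwise. The original procedure rejects when $\hat p_{sB}(F)\le\alpha$, so its error rate is
\[
\FWER_n=\Prob\{\hat p_{sB}(F)\le\alpha\text{ for some covered }s\}.
\]

The argument of \citet{fr} has two gaps. First, it treats each head $p$-value as corrected for all depths. However, the step-down method removes the depths occupied by a true effect, so different clusters are corrected for different sets of depths. Second, it bounds the head errors and the tail errors by $\alpha$ separately, which does not bound their union by $\alpha$. The following example shows that the conclusion itself fails.

By \emph{noise of period $d$} we mean that each row of $\epsilon$ consists of $d$ independent standard normal values, repeated cyclically. The covariance at times $s$ and $t$ is $1$ if $d$ divides $s-t$ and $0$ otherwise, so this noise is stationary and Gaussian. Write $v(x)=\Prob(Z_1\ge x)$ and $\lambda=v(\tau)$. The usual threshold corresponds to $\lambda=0.05$.

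\begin{proposition}\label{prop:nine}
Take $m=9$, noise of period $3$ and the single block $\{4,5,6\}$. Put $\theta=3\lambda^2(1-\lambda)$ and suppose that $(2-\lambda)\theta<\alpha<3\lambda(1-\lambda)$. Then
\[
\lim_n\FWER_n=\alpha+\lambda^2(1-\lambda)-\frac{\alpha^2}{9(1-\lambda)}.
\]
For $\lambda=\alpha=0.05$, the limit is $0.05208\ldots>\alpha$.
\end{proposition}

There is only one block, so every cluster satisfies the condition of the original theorem. Table~\ref{tab} lists the errors. With $\lambda=0.098$ and $\alpha=0.05$, its first five rows already add up to $0.05035\ldots$ Hence the claim also fails if it is read as a statement about the single cluster that contains the block.

\begin{table}[ht]
\centering
\caption{False positives for the limiting signal $(Z_1,Z_2,Z_3,\infty,\infty,\infty,Z_1,Z_2,Z_3)$. Here $v_i=v(Z_i)$ are independent uniform variables and $w=\alpha/(3(1-\lambda))$. The last column is the probability that the pattern occurs and gives a false positive.}\label{tab}
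\medskip
\begin{tabular}{llll}
\toprule
Values above $\tau$ & Tested clusters with null points & False positive & Probability\\
\midrule
$Z_3$ & $\{3,\dots,6\}$ & $v_3\le w$ & $\alpha(1-\lambda)/3$\\
$Z_1$ & $\{4,\dots,7\}$ & $v_1\le w$ & $\alpha(1-\lambda)/3$\\
$Z_1,Z_3$ & $\{3,\dots,7\}$ & $\min(v_1,v_3)\le w$ & $\alpha(2\lambda-w)/3$\\
$Z_2,Z_3$ & $\{2,\dots,6\}$ & always & $\theta/3$\\
$Z_1,Z_2$ & $\{4,\dots,8\}$ & always & $\theta/3$\\
$Z_2$ & $\{2\},\{8\}$ & $3(1-\lambda)^2v_2\le\alpha-\theta$ & $(\alpha-\theta)/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Point-Wise Significance with a Calibrated Cutoff}\label{sec:cal}

\subsection{The Calibration Algorithm}

Write $[j]=\{1,\dots,j\}$. The min-$p$ test of the first $j$ depths from the head has $p$-value
\[
R_j(z)=Q_{[j]}\bigl(M_{[j]}(z)\bigr).
\]
Let $R'_j$ be its analogue from the tail, and define
\[
W(z)=\min_{1\le j<m}\min\{R_j(z),R'_j(z)\},\qquad \kappa(u)=\nu\{W\le u\}.
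\]
Each $R_j$ and $R_j'$ is a valid $p$-value, but their minimum need not be. The function $\kappa$ corrects for taking this minimum. Computing it requires no new permutations.

\medskip
\begin{algorithm}[H]
Compute the cluster depth $p$-values $\hat p_{sB}(F)$ as usual.\\
Compute $\hat W(F^\Pi)$ for each permutation $\Pi$, and let $\hat\kappa$ be the empirical distribution function of these values.\\
Reject $H_{0:s}$ if $\hat\kappa(\hat p_{sB}(F))\le\alpha$.
\caption{Cluster depth tests with a calibrated cutoff.}\label{algo}
\end{algorithm}

\subsection{Limit of the Permutation Scheme}

Two routine lemmas allow us to replace $\hat\mu$ by $\mu$. They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:clt}
The signal $F^0$ converges in law to $Z$. In probability, $F_s\to\infty$ at each non-null point, and $\hat\mu(C)\to\mu(C)$ for each Borel set $C$ with $\mu(\partial C)=0$.
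\end{lemma}

\begin{lemma}\label{lem:unif}
Let $g$ be one of $W$, $\kappa\circ W$ and $p_{sB}$. Then $g$ is continuous at every signal with no coordinate equal to $\tau$, and $\sup_z|\hat g(z)-g(z)|\to0$ in probability. Moreover, $M_S(Z)$ and $W(Z)$ have no atom in $[0,1)$.
\end{lemma}

\subsection{Strong Control after Calibration and Its Limits}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with any $\beta_1,\dots,\beta_m$ and with or without stationarity,
\[
\limsup_n\ \Prob\{\text{Algorithm~\ref{algo} rejects some covered point}\}\le\alpha.
\]
The original procedure satisfies $\limsup_n\FWER_n\le\kappa(\alpha)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Between a covered point and one end of its cluster, the observed signal equals the noise signal. A single choice of $S$ in~\eqref{eq:p} then bounds the $p$-value of that point from below by $\hat W(F^0)$, a quantity that does not depend on the point.

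The next result shows that the bound $\kappa$ is attained. For the noise laws it describes, no cutoff $u$ with $\kappa(u)>\alpha$ gives strong control at level $\alpha$.

\begin{proposition}\label{prop:sharp}
Take noise of period $d\ge2$ and $d$ blocks of length $d$, separated and flanked by null intervals of length $d+1$. For every $\alpha\in(0,1)$ and $\tau>0$, we have $\lim_n\FWER_n=\kappa(\alpha)$, and this limit tends to $1$ as $d\to\infty$.
\end{proposition}

The excess arises only next to true effects. This leaves the original procedure with the following guarantees.

\begin{theorem}\label{thm:original}
Consider the original procedure in the model of Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] The probability of a rejection in some cluster without true effect has upper limit at most $\alpha$.
\item[(b)] Suppose that the errors at times $s$ and $t$ have correlation $\rho(s-t)$, where $\rho$ does not depend on $m$ and $\rho(h)\to0$ as $h\to\infty$. There is a sequence $\delta_m\to0$, depending only on $\rho$, $r$, $\tau$ and $\alpha$, such that every configuration with $b$ blocks satisfies
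\[
\limsup_n\FWER_n\le\alpha+2b\,\delta_m.
\]
\end{itemize}
\end{theorem}

Part (b) recovers the original claim when $n\to\infty$ and then $m\to\infty$ with $b$ bounded. It is consistent with the simulations of \citet{fr}, which use $m=400$ and at most two blocks. We do not suggest that the extreme inflation of Proposition~\ref{prop:sharp} is typical of M/EEG data.

All our statements concern fixed effects, and we claim no uniformity over effects that shrink with $n$. Theorem~\ref{thm:main} holds with the same proof for a one-sided $t$ statistic when all true effects have the tested sign. Its bound $\alpha$ also extends to rows from an infinite exchangeable sequence with finite positive conditional variances: condition on the de Finetti measure, absorb the conditional mean in the intercept, and apply Fatou's lemma.

\section{Conclusion}

Stationarity and the one-block condition do not ensure that the cluster depth tests control the FWER. Their false positives are governed by $W$, a minimum of $2(m-1)$ valid $p$-values. Calibrating this minimum restores the intended guarantee for any covariance of the errors. We have not measured the cost of the calibration in power.

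\appendix

\section{Proof of the Corrected Theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $z$ and $z^0$ be signals that agree at the null points, with $z>\tau$ at all other points. We claim that, for any reference law,
\begin{equation}\label{eq:key}
p_{sB}(z)\ge W(z^0)\qquad\text{at every point $s$ covered in $z$.}
\end{equation}
If the cluster of $s$ contains time $1$ or $m$, the left side is $1$. Otherwise, since the cluster meets at most one block, either all its points up to $s$ are null or all its points from $s$ on are null. By symmetry assume the former, and let $j$ be the depth of $s$ from the head. The point just before the cluster is not above $\tau$, so it is null too. Hence $z^0$ has a cluster with the same start and the same first values $x_1,\dots,x_j$, and so $x_i\le D_i(z^0)$ for $i\le j$. Taking $S=[j]$ in~\eqref{eq:p} gives
\[
p_{sB}(z)\ge Q_{[j]}\Bigl(\min_{i\le j}P_i(x_i)\Bigr)\ge R_j(z^0)\ge W(z^0).
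\]

By Lemma~\ref{lem:clt}, inequality~\eqref{eq:key} applies to $(F,F^0)$ with probability tending to one. On that event, rejecting a covered point forces $\hat\kappa(\hat W(F^0))\le\alpha$. By Lemmas~\ref{lem:clt} and~\ref{lem:unif}, $\hat\kappa(\hat W(F^0))$ converges in law to $\kappa(W(Z))$. The upper limit of the error probability is therefore at most $\Prob\{\kappa(W(Z))\le\alpha\}$. This is at most $\alpha$, because $\kappa$ is the distribution function of $W(Z)$. In the same way, $\limsup_n\FWER_n\le\Prob\{W(Z)\le\alpha\}=\kappa(\alpha)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:clt} and~\ref{lem:unif}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Let $\Pi_1,\Pi_2$ be independent uniform permutations. The numerators of $F^0$, $F^{\Pi_1}$ and $F^{\Pi_2}$ are formed from $B^\top\epsilon$, where
\[
B=\bigl[A,\ (I-H)\Pi_1^\top A,\ (I-H)\Pi_2^\top A\bigr].
\]
For unit vectors $a\perp\mathbf1$ and $y$, and a uniform $\Pi$, expanding the square gives
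\[
\mathbb E(a^\top\Pi y)^2=\frac{\|y-\bar y\mathbf1\|^2}{n-1}\le\frac1{n-1}.
\]
Since $A^\top\mathbf1=0$, the matrices $H\Pi_k^\top A$ and $A^\top\Pi_1\Pi_2^\top A$ tend to $0$ in Frobenius norm, in probability. Also $HA=A$, and row $i$ of $A$ has squared norm at most $H_{ii}$. Thus $B^\top B\to I_{3r}$ and the largest row norm of $B$ tends to $0$, both in probability. Lindeberg's theorem, applied conditionally on the permutations, shows that $B^\top\epsilon$ converges in law to a matrix with independent $N(0,\Sigma)$ rows.

For any $\Pi$, including the identity, $(I-H)\Pi(I-H)$ is within $2\sqrt q$ of $\Pi$ in Frobenius norm. So $\|(I-H)\Pi(I-H)\epsilon_s\|=\|\epsilon_s\|+O_P(1)$, and all three denominators tend to $\Sigma_{ss}$. Hence $(F^0,F^{\Pi_1},F^{\Pi_2})$ converges in law to three independent copies of $Z$. It follows that $\mathbb E\hat\mu(C)\to\mu(C)$ and $\mathbb E[\hat\mu(C)^2]\to\mu(C)^2$, so $\hat\mu(C)\to\mu(C)$ in probability.

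Finally, $F_s$ has the same denominator as $F^0_s$, and at a non-null point
\[
\|A^\top X\beta_s\|^2=(G\beta_s)^\top\bigl[G(X^\top X)^{-1}G^\top\bigr]^{-1}G\beta_s\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
A centered Gaussian law charges every neighborhood of $0$, so we can fix $c$ with $\mu\{\max_sz_s>\tau\}<c<1$. Put $K=[0,c]\cup\{1\}$. A signal without clusters has $D_j=0$ and $M_S=W=1$. Therefore $P_j$, $Q_S$ and $\kappa$ take values in $K$. With probability tending to one, so do their hatted versions.

The variable $D_j(Z)$ is either $0$ or a coordinate of $Z$, so its only atom is $0$. A variable inserted in its own distribution or survival function has atoms only at the images of its atoms. A finite minimum has atoms only where one of its terms does. Hence $M_S(Z)$, and then $W(Z)$, have no atom below $1$. So $P_j$ is continuous on $\{0\}\cup[\tau,\infty]$, and $Q_S$ and $\kappa$ are continuous on $K$. The continuity of $g$ follows, since the clusters are locally constant at a signal with no coordinate equal to $\tau$.

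All limits below are in probability. By Lemma~\ref{lem:clt}, $\hat P_j\to P_j$ pointwise on $\{0\}\cup[\tau,\infty]$, and by monotonicity the convergence is uniform. Thus $\hat M_S\to M_S$ uniformly. For $u\le c$ and small $\eta>0$, with probability tending to one,
\[
\hat\mu\{M_S\le u-\eta\}\le\hat Q_S(u)\le\hat\mu\{M_S\le u+\eta\}.
\]
By Lemma~\ref{lem:clt}, the outer terms tend to $Q_S(u-\eta)$ and $Q_S(u+\eta)$. So $\hat Q_S\to Q_S$ on $K$, again uniformly by monotonicity. This gives the uniform convergence of $\hat p_{sB}$ and $\hat W$. The same two inequalities with $W$ in place of $M_S$ give $\hat\kappa\to\kappa$ uniformly on $K$, which settles $\kappa\circ W$.
\end{proof}

\section{Proofs for the Original Cutoff}

Let $Z^\infty$ equal $Z$ at the null points and $\infty$ elsewhere. In this appendix, $p$-values are evaluated at $Z^\infty$. Let $p_{\min}$ be the smallest $p_{sB}$ over its covered points, or $1$ if there is none. By Lemma~\ref{lem:clt}, $F$ converges in law to $Z^\infty$. The set of covered points is almost surely locally constant at $Z^\infty$, so Lemma~\ref{lem:unif} gives
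\begin{equation}\label{eq:limit}
\Prob(p_{\min}<\alpha)\le\liminf_n\FWER_n\le\limsup_n\FWER_n\le\Prob(p_{\min}\le\alpha).
\end{equation}
The same holds if we keep only the clusters without true effect.

\subsection{Proofs of Propositions~\ref{prop:nine} and~\ref{prop:sharp}}

Under noise of period $d$, a cluster of $Z$ of length at least $d$ fills the whole signal and is discarded. So $D_i(Z)=0$ for $i\ge d$. These depths have $P_i(x)=0$ for $x>0$, and they do not affect $Q_S(u)$ for $u<1$. Also $Q_S(0)=0$, by Lemma~\ref{lem:unif}.

Let $s$ be the point just before a block of length $d$. Suppose that it has depth $j$ from the head in a cluster that avoids times $1$ and $m$. Then
\begin{equation}\label{eq:edge}
p_{sB}\le Q_{[j]}(P_j(Z_s)),\qquad\text{with equality if }j=1.
\end{equation}
Indeed, the depth of $s$ from the tail exceeds $d$, so $p_{sT}=0$. In~\eqref{eq:p}, a set $S$ that meets $\{j+1,\dots,j+d\}$ contributes $Q_S(0)=0$. Any other $S\ni j$ contributes at most $Q_S(P_j(Z_s))\le Q_{[j]}(P_j(Z_s))$, since its depths beyond $j$ exceed $d$. For $j=1$, the set $S=\{1\}$ gives equality. The mirror statement holds for the point just after a block.

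\begin{proof}[Proof of Proposition~\ref{prop:nine}]
The variables $Z_1,Z_2,Z_3$ are independent. For $x>\tau$, the event $D_1(Z)\ge x$ is the disjoint union of the three events $\{Z_{i-1}\le\tau,\ Z_i\ge x\}$, with indices modulo $3$. Likewise, $D_2(Z)\ge x$ is the disjoint union of the three events $\{Z_{i-2}\le\tau<Z_{i-1},\ Z_i\ge x\}$. So, in either direction,
\[
P_1(x)=3(1-\lambda)v(x),\qquad P_2(x)=3\lambda(1-\lambda)v(x)\le\theta.
\]
Exactly two of the three values exceed $\tau$ with probability $\theta$, and then $M_{[2]}(Z)\le\theta$. For $\theta\le u\le3\lambda(1-\lambda)$, it follows that
\[
Q_{[1]}(u)=u,\qquad Q_{[2]}(u)=\theta+3(1-\lambda)^2\frac{u}{3(1-\lambda)}=\theta+(1-\lambda)u.
\]

If none or all of the three values exceed $\tau$, no null point is tested. The other six patterns are the rows of Table~\ref{tab}.
\begin{itemize}
\item In rows 1--3, each tested null point is adjacent to the block and has depth $1$. By~\eqref{eq:edge}, it is rejected exactly when $P_1(Z_s)\le\alpha$, that is, when $v(Z_s)\le w$. As $w<\lambda$, the probabilities are $(1-\lambda)^2w$ twice and $(1-\lambda)(2\lambda w-w^2)$.
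\item In rows 4 and 5, the point adjacent to the block has depth $2$. By~\eqref{eq:edge}, its $p$-value is at most $Q_{[2]}(\theta)=(2-\lambda)\theta<\alpha$. Each pattern has probability $\theta/3$.
\item In row 6, the null clusters are singletons, with $p$-value $Q_{[2]}(P_1(Z_2))$. This is at most $\alpha$ exactly when $3(1-\lambda)^2v_2\le\alpha-\theta$, which gives probability $(\alpha-\theta)/3$.
\end{itemize}
Summing gives $\Prob(p_{\min}\le\alpha)=\alpha+(\theta-\alpha w)/3$. This is continuous in $\alpha$ on the stated open interval, so the outer terms of~\eqref{eq:limit} coincide.
\end{proof}

The counterexample does not depend on $\Sigma$ being singular. Multiply $\Sigma_{st}$ by $\phi^{|s-t|}$, with $0<\phi<1$. The result is stationary and positive definite. The proofs of Lemmas~\ref{lem:clt} and~\ref{lem:unif} also apply to Gaussian rows with converging covariance matrices, so the limit in Proposition~\ref{prop:nine} holds along every sequence $\phi_n\to1$. By a diagonal argument, when $\lambda=\alpha=0.05$ we have $\liminf_n\FWER_n>\alpha$ for every fixed $\phi$ close enough to $1$.

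\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We first show that $p_{\min}=W(Z)$. Inequality~\eqref{eq:key} gives $p_{\min}\ge W(Z)$. Conversely, suppose that $W(Z)<1$. By symmetry, we may assume that $W(Z)=Q_{[k]}(P_j(D_j(Z)))$ for some $j\le k$. Then $D_j(Z)>0$, so $j<d$ and each null interval contains a value not above $\tau$.

Successive blocks are shifted by $2d+1$, so their starting points run through all residues modulo $d$. Hence $D_j(Z)$ is attained at a point $s$ of depth $j$ just before some block. The cluster of $s$ in $Z^\infty$ avoids time $1$, time $m$ and the other blocks. By~\eqref{eq:edge},
\[
p_{\min}\le Q_{[j]}(P_j(D_j(Z)))\le W(Z).
\]
As $W(Z)$ has no atom at $\alpha$, \eqref{eq:limit} yields $\FWER_n\to\kappa(\alpha)$.

Now fix $J$ and let $d\to\infty$. For $j\le J$, let $N_j$ count the residues $i$ modulo $d$ with $Z_{i-j}\le\tau<Z_{i-j+1},\dots,Z_i$. Its mean is $e_j=d(1-\lambda)\lambda^j$ and its variance is $O(d)$, so $N_j/e_j\to1$ in probability. Let $L$ be the distribution function of $Z_1$ given $Z_1>\tau$.

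Given which values exceed $\tau$, the $D_j(Z)$ are maxima of disjoint samples of sizes $N_j$ from $L$. When all $N_j\ge1$, the variables $L(D_j(Z))^{N_j}$ are therefore independent and uniform. So the $L(D_j(Z))^{e_j}$ converge jointly in law to independent uniform variables. Since $L$ is strictly increasing on $\{0\}\cup(\tau,\infty)$, this implies $P_j(x)=1-L(x)^{e_j}+o(1)$ uniformly on that set.

Thus the variables $U_j=P_j(D_j(Z))$, $j\le J$, are also asymptotically independent and uniform, and $Q_{[j]}(u)\to1-(1-u)^j$ uniformly. Because $W(Z)\le Q_{[j]}(U_j)$ for each $j$,
\[
1-\kappa(\alpha)\le\Prob\{Q_{[j]}(U_j)>\alpha\text{ for all }j\le J\}\longrightarrow\prod_{j=1}^J(1-\alpha)^{1/j}.
\]
The product tends to $0$ as $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:original}}

(a) A cluster of $Z^\infty$ without true effect is a cluster of $Z$. Taking $S=[m-1]$ in~\eqref{eq:p} shows that all its $p$-values are at least $R_{m-1}(Z)$, and $\Prob\{R_{m-1}(Z)\le\alpha\}\le\alpha$. Now apply~\eqref{eq:limit}.

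(b) Extend $Z$ to a stationary sequence indexed by $\mathbb Z$, built from $r$ independent Gaussian sequences with autocorrelation $\rho$. It is invariant in law under time reversal. A stationary Gaussian sequence whose autocorrelation tends to zero is mixing \citep{maruyama}, so $Z$ is mixing and hence ergodic.

Consider a rejected covered point $s$ that precedes the block in its cluster, at depth $j$. Taking $S=\{j\}$ in~\eqref{eq:p} gives
\[
\alpha\ge Q_{\{j\}}(P_j(Z_s))\ge P_j(Z_s).
\]
Let $\mathcal I$ be the longest interval ending at time $0$ on which $Z>\tau$; it may be empty. Let $\delta_m$ be the probability that $\mathcal I$ contains a point $s$, of depth $j<m$, with $P_j(Z_s)\le\alpha$. By stationarity and reversibility, each side of each block contributes at most $\delta_m$ to the error probability. Together with (a) and~\eqref{eq:limit}, this gives the bound $\alpha+2b\delta_m$.

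It remains to show that $\delta_m\to0$. Put $V_{s,j}=Z_s$ if $s$ has depth $j$ in the infinite sequence, and $V_{s,j}=0$ otherwise. Then $D_j(Z_1,\dots,Z_m)=\max_{j<s\le m}V_{s,j}$. By ergodicity, $P_j(x)\to1$ as $m\to\infty$ whenever $\Prob(V_{0,j}\ge x)>0$. Almost surely, every value $x=V_{s,j}$ has this property and $\mathcal I$ is finite. So, almost surely, the event defining $\delta_m$ fails for all large $m$. Dominated convergence gives $\delta_m\to0$. \qed

\end{document}
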